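# The Cost of Time Windows in Approximation Schemes for Euclidean Vehicle Routing with Fixed Capacity and Non-splittable Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khachay and Ogorodnikov gave an efficient approximation scheme for planar vehicle routing with splittable demand, fixed capacity $q$, and a fixed number $p$ of disjoint time windows. They asked about non-splittable demand and higher dimensions. We show that, for fixed capacity and dimension $d$, the complexity of such an extension is governed by
$$W=\min\{p,1/\varepsilon\}\cdot\varepsilon^{-(d-1)/2}.$$
For every sufficiently large constant $q$ we prove two lower bounds. Unconditionally, for $p\ge3$, a scheme that joins the two sides of a hyperplane through a table of boundary states needs $2^{\Omega(W)}$ states. For $p$ above a constant, any $(1+\varepsilon)$-approximation algorithm decides gap satisfiability for bounded-occurrence formulas with $\Omega(W)$ clauses. Conversely, for every fixed $q$ and $d$ and arbitrary $p$, we give a deterministic scheme with running time $2^{W\log^{O(1)}(2/\varepsilon)}n^{O(1)}$. In the plane, with a large constant capacity and unrestricted $p$, the optimal power of $1/\varepsilon$ in the exponent is therefore $3/2$, unless 3-SAT with $m$ clauses is solvable in time $2^{O(m^{1-\delta})}$ for some $\delta>0$.

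**Keywords:** Capacitated vehicle routing · Time windows · Non-splittable demand · Lower bounds · Efficient approximation scheme

## 1 Introduction

In the Capacitated Vehicle Routing Problem (CVRP) [6], vehicles of capacity $q$ leave a depot, serve $n$ customers, and return, and the total distance is minimized. In the version with time windows (CVRPTW) studied here, each customer belongs to one of $p$ consecutive disjoint windows. A route must visit its customers in the order of their windows.

Khachay and Ogorodnikov [14] treated the planar CVRPTW with splittable demand. For fixed $p$ and $q$, their algorithm is an Efficient Polynomial Time Approximation Scheme (EPTAS), with a time bound that is doubly exponential in $1/\varepsilon$. They left open whether it extends to non-splittable demand and to any fixed dimension. We study how fast such an extension can be when the capacity is fixed.

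**Our Contribution.** Fix $d\ge1$, let demand be non-splittable, and put
$$W=\min\{p,1/\varepsilon\}\cdot\varepsilon^{-(d-1)/2}. \tag{1}$$

- For every sufficiently large constant $q$ and every $p\ge3$, we construct instances on which a dynamic program needs $2^{\Omega(W)}$ boundary states at a single cut (Theorem 1). This uses no complexity assumption.
- For the same capacities and $p$ above a constant, we reduce gap satisfiability with $\Omega(W)$ clauses to $(1+\varepsilon)$-approximation (Theorem 2). If 3-SAT needs time $2^{m^{1-o(1)}}$, no algorithm can lower the power of $1/\varepsilon$ in (1) (Corollary 1). If $P\ne NP$, there is no FPTAS even on the line, when $p$ is unrestricted (Corollary 2).
- For every fixed $q$ and arbitrary $p$, we give a deterministic EPTAS whose exponent is $W$ up to a power of $\log(1/\varepsilon)$ (Theorem 3). This answers both questions of [14] for fixed capacity.

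Thus, in the plane, each window adds about $\varepsilon^{-1/2}$ to the exponent until there are $1/\varepsilon$ windows. Further windows add nothing.

Sections 2–4 contain earlier work, the problem statement, and an outline. Section 5 collects auxiliary facts. We prove the lower bounds in Sect. 6, describe the scheme in Sect. 7, and bound its running time in Sect. 8. Section 9 lists open questions.

## 2 Related Work

Approximation schemes for the planar unit-demand CVRP begin with Haimovich and Rinnooy Kan [13]. Asano et al. [4] and Adamaszek et al. [1] enlarged the admissible range of $q$. For arbitrary $q$, Das and Mathieu [7] gave a quasi-polynomial scheme, and Sitters [19] reached time $n^{f(\varepsilon)\log\log n}$. For non-splittable demand and arbitrary capacity, Grandoni et al. [12] obtained the ratio $2+\varepsilon$ in the plane, using a scheme for instances in which all demands are large relative to $q$. These papers have no time windows. The schemes of Song et al. [20] and of [14] allow windows, but assume unit or splittable demand.

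Marx [17] used short probabilistically checkable proofs to bound from below the dependence of geometric schemes on $\varepsilon$, and we follow this method. For the Euclidean TSP, Kisfaludi-Bak et al. [15] obtained the exponent $O(\varepsilon^{-(d-1)})$ and a matching reduction from gap satisfiability. We know of no earlier result of this kind that accounts for the number of time windows.

Such reductions are usually combined with the Exponential Time Hypothesis (ETH). According to [10], a subexponential algorithm for bounded-width satisfiability was announced in October 2026. If correct, it refutes ETH. We have not examined that algorithm, and we do not assume ETH. We state our reduction unconditionally and express its consequence through the *power index*
$$\sigma=\inf\{s:\ \text{3-SAT with } m \text{ clauses is solvable in time } 2^{O(m^s)}\}$$
of Stearns and Hunt [21]. Their Satisfiability Hypothesis is $\sigma=1$, which a bound of the form $2^{o(m)}$ does not by itself contradict.

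## 3 Problem Statement

An instance consists of a depot $y\in\mathbb Q^d$, a capacity $q$, and $n$ customers in $\mathbb Q^d$. Several customers may share a location. Each customer $x$ has a demand $\mu(x)\in\{1,\dots,q\}$ and a window $t(x)$ from a linearly ordered set of size $p$. We write $|\cdot|$ for the Euclidean norm and put $r(x)=|x-y|$.

A *route* is a sequence $y,x_1,\dots,x_s,y$ with
$$t(x_1)\le\dots\le t(x_s),\qquad \mu(x_1)+\dots+\mu(x_s)\le q.$$
Its cost is its length. As in [14], windows constrain only the order of visits. A *solution* is a set of routes containing every customer exactly once, and OPT is the least total cost of a solution.

Throughout, $d$ and $q$ are constants, and $n^{O(1)}$ stands for a polynomial in the input length.

## 4 Main Idea

**Counting crossings.** Moving the midpoint of a unit segment sideways by $\delta$ lengthens it by about $\delta^2$. At accuracy $\varepsilon$, a cut can therefore be crossed at about $\varepsilon^{-(d-1)/2}$ distinguishable places. At each place, about $\min\{p,1/\varepsilon\}$ moments can be distinguished. The product is $W$.

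**Lower bounds.** Large non-splittable demands force a vehicle to travel along a prescribed line in a prescribed window, with little spare capacity. The vehicle can serve only one of two small customers on its way, so it carries one bit. We show that $\Omega(W)$ such vehicles can operate without interfering, and that they can represent the edges of an arbitrary bounded-degree graph.

**Approximation scheme.** We send the links of a solution through portals and keep at most $\min\{p,1/\varepsilon\}$ windows for each portal and load. Few customers are far from the depot, and dynamic programming handles them. A linear program handles the others.

## 5 Preliminaries

A route has at most $q$ customers and costs at least $2r(x)$ for each of them. This gives the radial bound of [13].

**Lemma 1.** $\mathrm{OPT}\ge\frac2q\sum_x r(x)$.

Call a CNF formula *sparse* if each clause has one to three literals and each literal occurs at most twice. Call it *$\gamma$-unsatisfiable* if every assignment violates at least a $\gamma$-fraction of the clauses.

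**Lemma 2** ([5, 8, 18])**.** *For some $\gamma>0$, a 3-CNF formula with $m$ clauses can be transformed in polynomial time into a sparse formula with $m\log^{O(1)}m$ clauses. The new formula is satisfiable if the original one is, and $\gamma$-unsatisfiable otherwise.*

Here [5, 8] give the gap, and [18] bounds the number of occurrences by a constant. To get sparsity, replace the occurrences of each variable by copies joined in a cycle of implications. This changes the size and the gap by constant factors. We fix this $\gamma$.

Write $[N]=\{0,\dots,N-1\}$. The next fact is classical in permutation routing; see [2].

**Lemma 3.** *Every permutation of $[N]^k$ is a composition of $2k-1$ permutations, each of which changes only one coordinate. They can be found in time polynomial in $N^k$.*

*Proof.* By König's edge-colouring theorem, a permutation of $X\times Y$ is a composition of three permutations that change only $X$, only $Y$, and only $X$, respectively. Take $X=[N]$ and apply induction to the middle permutation, separately for each value of the first coordinate. ∎

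The last fact also underlies the Steiner spanners of Le and Solomon [16].

**Lemma 4.** *Let $w$ lie on the segment $xx'$, at distance at least $h$ from both ends, and let $|z-w|\le\delta$. Then*
$$|x-z|+|z-x'|-|x-x'|\le\min\{2\delta,\ \delta^2/h\}.$$

*Proof.* The first bound is the triangle inequality. For the second, apply $|u+e|\le|u|+\langle u,e\rangle/|u|+|e|^2/(2|u|)$ with $e=z-w$ to both $u=w-x$ and $u=w-x'$. The linear terms cancel. ∎

## 6 Lower Bounds

Put
$$A=22^{d-1},\qquad B=36A,\qquad Q=4B,\qquad q_d=3Q+2.$$
Thus $q_1=434$ and $q_2=9506$. We work with $q=q_d$. The results extend to every fixed $q\ge q_d^2$, because multiplying all demands by $\lfloor q/q_d\rfloor$ then leaves exactly the same routes feasible.

### 6.1 Stations and Shuttles

Fix integers $N\ge1$ and $P\ge2$, and name the windows $0,1/P,\dots,1$. The depot is $(-D,0,\dots,0)$, where $D=20dQ$. Our instances consist of *items* and *hubs*.

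An item is a customer in $[0,1]^d$ with demand 1 or 2 and a window strictly between 0 and 1. Its *size* is 0.

A hub is a group of customers, called its *parts*. It has a *spare capacity* $\kappa\in\{0,1,2\}$ and one distinguished *key* part. There are two kinds of hubs.

- A *station* at $v\in[0,1]^d$ has two parts of size $2B$, both located at $v$, with windows 0 and 1. The first is the key.
- A *shuttle* has a window $\tau\in(0,1)$ and a line parallel to some axis $i$. The fixed coordinates of the line belong to $[N]/N$. The shuttle has four parts $u_1,u_2,u_3,u_4$ on this line, as shown below. The key is $u_2$.

| part | $u_1$ | $u_2$ | $u_3$ | $u_4$ |
|---|---|---|---|---|
| $i$-th coordinate | $-1$ | $-1$ | $2$ | $2$ |
| window | $0$ | $\tau$ | $\tau$ | $1$ |
| size | $B+22^{i-1}$ | $B+2\cdot22^{i-1}$ | $B+4\cdot22^{i-1}$ | $B-7\cdot22^{i-1}$ |

The demand of a part is three times its size, increased by $2-\kappa$ for a key. So the sizes on a route sum to at most $Q$. We call a route *complete* if they sum to exactly $Q$. On a complete route containing a key, the items have total demand at most the spare capacity of that key's hub.

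**Lemma 5.** *The parts on a complete route are either two station parts, or one part of each type $u_1,\dots,u_4$, taken from shuttles parallel to a common axis.*

*Proof.* Count a station part as two units and a shuttle part as one. The size per unit lies in $[29A,40A]$, and $Q=144A$. So the route has exactly four units, and their deviations from $B$ sum to zero.

Among multisets of one to four numbers from $\{1,2,4,-7\}$, only $\{1,2,4,-7\}$ has sum zero. Suppose that the route has a shuttle part, and let $i$ be the least axis represented. If at most three parts have this axis, their deviations sum to $22^{i-1}s$ with $0<|s|\le21$. The other deviations are multiples of $22^i$ and cannot cancel this sum. Hence all four parts have axis $i$, and their types are distinct. ∎

We now give each customer the *price*
$$\pi(x)=\frac{2D}{Q}\,\mathrm{size}(x)+\pi'(x),$$
where
$$\pi'(x)=\begin{cases}r(x)-D&\text{for a station part or a part of type }u_1,\\ t(x)&\text{for type }u_2,\\ -t(x)&\text{for type }u_3,\\ r(x)-D+3&\text{for type }u_4,\\ 0&\text{for an item.}\end{cases}$$
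The *slack* of a route is its cost minus the prices of its customers. Let $V$ be the sum of all prices. Every solution costs $V$ plus the total slack of its routes.

The prices of a hub sum to the cost of serving that hub alone. Hence $V$ is within a constant factor of the number of hubs, and it does not depend on the items. We shall use two kinds of routes, both feasible as long as the spare capacity is respected.

**(R1)** A station together with items at its location. The slack is 0.

**(R2)** A shuttle together with one item that has its window and lies at distance $h$ from its line. The slack is at most $h^2$, because both legs at the item have length at least 1 along the line.

An item *fits* a station if it has the same location. It *fits* a shuttle if it has the same window and lies at distance less than $1/(2N)$ from the line. A route is *proper* for a hub if it contains the hub's key, all its items fit the hub, and their total demand is at most the spare capacity. A route that is proper for no hub is *improper*.

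**Lemma 6.** *Let $0<\eta\le\min\{1/P,\,1/(25N^2)\}$. Suppose that each station is at distance at least $\eta$ from all other stations and from all items not located at it. Then every route has non-negative slack, and every improper route has slack at least $\eta$.*

*Proof.* Every customer satisfies $|r(x)-D|\le2d$, and hence $\pi'(x)\le5d$. A route contains at most four parts. An incomplete route therefore has price at most $2D-2D/Q+20d=2D-20d$ and cost at least $2D-4d$. Its slack exceeds 1.

Consider a complete route with station parts $u,u'$. Its price is $r(u)+r(u')$, so its slack is at least $|u-u'|$. If the slack is below $\eta$, both parts belong to one station, and their windows make them the first and last customers. The slack is then at least $2|x-u|$ for every item $x$ on the route. So all items fit the station, and the route is proper.

By Lemma 5, the remaining routes have shuttle parts $u_1,\dots,u_4$ with a common axis $i$. The first customer is $u_1$ and the last is $u_4$. If $\ell$ is the length of the path between them, the slack equals
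$$(\ell-3)+\bigl(t(u_3)-t(u_2)\bigr). \tag{2}$$
If $u_2$ is not second, or $u_3$ is not next to last, then the $i$-th coordinate drops by at least 1 somewhere on this path. In that case $\ell\ge5$, and the slack is at least 1.

Otherwise both terms of (2) are non-negative, and every item $x$ on the route satisfies $t(u_2)\le t(x)\le t(u_3)$. If $t(x)\ne t(u_2)$, the second term is at least $1/P$. If $x$ is at distance at least $1/(2N)$ from the line of $u_2$, the first term is at least
$$\sqrt{9+1/(4N^2)}-3\ge1/(25N^2).$$
So a route with slack below $\eta$ is proper for the shuttle of $u_2$. ∎

### 6.2 The Number of Boundary States

A dynamic program in the style of Arora [3] solves each side of a cut for every boundary state and then picks the best state. We bound the number of states with no restriction on what they mean or on how the two sides are solved.

Keep the depot as above. Let $X$ and $Y$ range over the customer sets in the half-spaces $\{w_1<1/2\}$ and $\{w_1>1/2\}$, respectively, with windows from a given set of size $p$. A finite set $\Sigma$ is an *$\varepsilon$-interface* if there are functions $f,g$ with values in $\mathbb R\cup\{+\infty\}$ such that, for all $X$ and $Y$,
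$$\mathrm{OPT}(X\cup Y)\le\min_{s\in\Sigma}\bigl(f(X,s)+g(Y,s)\bigr)\le(1+\varepsilon)\,\mathrm{OPT}(X\cup Y). \tag{3}$$

**Theorem 1.** *Fix $d\ge1$ and a capacity $q=q_d$ or $q\ge q_d^2$. For all $p\ge3$ and all sufficiently small $\varepsilon$, every $\varepsilon$-interface has $2^{\Omega(W)}$ states.*

*Proof.* Let $N=\lfloor c/\sqrt\varepsilon\rfloor$ for a small constant $c>0$. Put $P=\min\{p-1,N^2+1\}$ and $\eta=1/(25N^2)$. Take one shuttle of spare capacity 1 for each of the $N^{d-1}$ lines parallel to the first axis and each of the $P-1$ intermediate windows. This gives $J=\Theta(W)$ shuttles, and $V=O(J)$.

For a set $S$ of shuttles, define two customer sets.

- $X_S$ contains all parts of types $u_1,u_2$, and a unit item with first coordinate 0 for each shuttle in $S$.
- $Y_S$ contains all parts of types $u_3,u_4$, and a unit item with first coordinate 1 for each shuttle outside $S$.

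Each item lies on the line of its shuttle and has its window, so it fits no other shuttle.

Routes (R2) give $\mathrm{OPT}(X_S\cup Y_S)=V$. In $X_S\cup Y_{S'}$, each shuttle of $S\setminus S'$ has two items, and at least one of them lies on an improper route. A route holds at most $q$ items, so Lemma 6 gives
$$\mathrm{OPT}(X_S\cup Y_{S'})+\mathrm{OPT}(X_{S'}\cup Y_S)\ge2V+\eta\,|S\triangle S'|/q. \tag{4}$$

By the Gilbert–Varshamov bound, there are $2^{\Omega(J)}$ sets whose pairwise symmetric differences have size at least $J/4$. For each such set $S$, choose a state attaining the minimum in (3) for $(X_S,Y_S)$. If two sets receive the same state, then (3) bounds the left side of (4) by $2(1+\varepsilon)V$. This gives $\eta J/(4q)\le2\varepsilon V$, which is false for small $c$. So the chosen states are distinct. ∎

### 6.3 Orientations and Their Layout

Consider a graph with edge weights in $\{1,2\}$ and vertex capacities in $\{0,1,2\}$. A partial orientation is *valid* if the weight entering each vertex is at most its capacity. The *defect* of the graph is the least number of unoriented edges in a valid partial orientation.

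Given a sparse formula $\varphi$ with $m$ clauses, we build a graph $G_\varphi$ as in the hardness proof for graph balancing [9]. Each variable and each of its two literals gets a vertex of capacity 2. A clause with $k$ literals gets a vertex of capacity $k-1$. Edges of weight 2 join each variable to its literals, and edges of weight 1 join each clause to its literals. The graph has $O(m)$ vertices, all of degree between 1 and 3.

When we subdivide an edge of weight $w$, the new edges get weight $w$ and the new vertices get capacity $w$.

**Lemma 7.** *Let $G$ be a subdivision of $G_\varphi$. If $\varphi$ is satisfiable, the defect of $G$ is 0. If $\varphi$ is $\gamma$-unsatisfiable, the defect is at least $\gamma m/4$.*

*Proof.* Take a satisfying assignment. Direct the heavy edge of a false literal to the literal, and that of a true literal to the variable. Direct one edge of each clause to a true literal and the others to the clause. Direct each subdivided edge consistently along its path. This orientation is valid.

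Conversely, take a valid partial orientation of $G$ with $s$ unoriented edges. Each subdividing vertex receives at most one edge, so a fully oriented path has an end edge entering an original vertex. Direct the original edge to that vertex. We obtain a valid partial orientation of $G_\varphi$ with at most $s$ unoriented edges.

Make a variable $v$ true exactly when a heavy edge enters the literal $\neg v$. Consider a clause whose edges, and the heavy edges of whose variables, are all oriented. One of its edges enters a literal. The heavy edge of this literal must enter the variable, so the other heavy edge enters the opposite literal. Hence the clause is satisfied. Each unoriented edge affects at most four clauses, so at most $4s$ clauses are violated. ∎

**Lemma 8.** *Let $1\le T\le N^2$ and $m\le TN^{d-1}$, and let $0<\theta\le1/(4d)$ be rational. In polynomial time one can find a subdivision $G$ of $G_\varphi$ with $O(m)$ edges, positions for its vertices in $[0,1]^d$, and a shuttle line $L_e$ and window $\tau_e$ for each edge $e$, with $P=O(T)$, such that:*

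1. *distinct vertices are at distance $\Omega(\theta/N^2)$;*
2. *both ends of $e$ are within distance $\theta\sqrt d/N$ of $L_e$;*
3. *distinct edges with the same window have distinct parallel lines.*

*The implied constants depend only on $d$.*

*Proof.* If $d=1$, space the $O(T)$ vertices evenly and give each edge its own window.

Let $d\ge2$. Assign to each vertex an index $u=(u_2,\dots,u_d)\in[N]^{d-1}$, using each index $O(T)$ times. Put the vertex in the *cell* $(0,u)\in[N]^d$. Choose a first and a second end for each edge. Greedily split the edges into $O(T)$ classes so that, within a class, the first ends have distinct indices and so do the second ends. Each class extends to a permutation of $[N]^{d-1}$, which we factor by Lemma 3.

Subdivide every edge by following its index through the factors. If a factor changes coordinate $i$ and takes $u$ to $u'$, use three edges joining the cells
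$$(0,u),\quad(u_i,u),\quad(u_i,u'),\quad(0,u').$$
Assign these edges to the grid lines through their cells in directions $1,i,1$, respectively. We do this even if consecutive cells coincide.

For one factor of one class, each line of direction 1 is used at most twice. Each line of direction $i$ is used at most once, since it determines $u$. So every line carries $O(T)$ edges in total. Number the edges on each line, and let the window of an edge encode its number and its direction. This gives property 3.

A cell lies on $d$ lines, so it contains at most $CT\le(CN)^d$ vertices, for an integer constant $C$. Scale the grid by $1/N$. Shift the vertices of each cell by distinct vectors from $\frac{\theta}{CN^2}[CN]^d$. This gives properties 1 and 2. ∎

### 6.4 The Reduction

**Theorem 2.** *Fix $d\ge1$ and a capacity $q=q_d$ or $q\ge q_d^2$. There is a constant $c\in(0,1)$ with the following property. Given integers $1\le T\le N^2$ and a sparse formula $\varphi$ with $m\le TN^{d-1}$ clauses, one can construct in time $N^{O(1)}$ an instance in $\mathbb R^d$ with $O(m)$ customers and $O(T)$ windows, and a number $U$, such that:*

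- *if $\varphi$ is satisfiable, then $\mathrm{OPT}\le U$;*
- *if $\varphi$ is $\gamma$-unsatisfiable, then $\mathrm{OPT}>(1+c/N^2)\,U$.*

*Proof.* Apply Lemma 8. At each vertex, put a station whose spare capacity is the capacity of the vertex. For each edge $e$ of weight $w$, create a shuttle with line $L_e$, window $\tau_e$, and spare capacity $w$. Also create two items of demand $w$ and window $\tau_e$, one at each end of $e$. Then $V=\Theta(m)$, and Lemma 6 applies with $\eta=c_1\theta/N^2$, where $c_1>0$ does not depend on $\theta$.

Suppose that $\varphi$ is satisfiable, and take a valid orientation of all edges. Serve the item at the head of each edge with the station there, and the other item with the shuttle. By (R1) and (R2),
$$\mathrm{OPT}\le V+c_2\theta^2m/N^2, \tag{5}$$
where $c_2$ does not depend on $\theta$.

Now suppose that $\varphi$ is $\gamma$-unsatisfiable, and take any solution. By properties 2 and 3 of Lemma 8, the items of $e$ fit no shuttle except that of $e$. A route that is proper for this shuttle holds at most one of them, and there is at most one such route. So, if neither item of $e$ lies on an improper route, one of them lies on a route that is proper for the station at its location. Direct $e$ to that station.

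This partial orientation is valid, since each station has at most one proper route. By Lemma 7, at least $\gamma m/4$ items lie on improper routes. Therefore
$$\mathrm{OPT}\ge V+\frac{\gamma m}{4q}\cdot\frac{c_1\theta}{N^2}. \tag{6}$$
Fix $\theta$ so small that the last term of (6) is at least three times that of (5). Let $U$ be a sufficiently accurate rational upper bound on the right side of (5). Since $V=\Theta(m)$, the claim follows. ∎

**Corollary 1.** *For $d$ and $q$ as in Theorem 2, there is a constant $p_0$ with the following property. Let $\alpha\in[0,1]$ be rational, let $\omega=\alpha+(d-1)/2>0$, and let $\beta>0$. If a deterministic scheme runs in time $2^{O(\varepsilon^{-\beta})}n^{O(1)}$ whenever $p\le p_0\varepsilon^{-\alpha}$, then $\beta\ge\sigma\omega$. Under the Satisfiability Hypothesis, $\beta\ge\omega$.*

*Proof.* Apply Lemma 2 to a 3-CNF formula with $m$ clauses, obtaining $m'=m^{1+o(1)}$ clauses. Use Theorem 2 with $N=\lceil(m')^{1/(2\omega)}\rceil$ and $T=\lceil N^{2\alpha}\rceil$, and put $\varepsilon=c/N^2$. The instance has $O(\varepsilon^{-\alpha})$ windows. The scheme decides satisfiability in time $2^{m^{\beta/\omega+o(1)}}$, so $\sigma\le\beta/\omega$. ∎

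For $d=1$ and $\alpha=1$, the same reduction has $1/\varepsilon$ polynomial in $m$. This gives the following.

**Corollary 2.** *With $p$ part of the input, the problem is NP-hard on the line for $q=434$, and it has no FPTAS there unless $P=NP$.*

## 7 Approximation Scheme

From now on, $q$ is any fixed capacity, the depot is the origin, and the windows are $1,\dots,p$. We assume that $1/\varepsilon\ge2$ is a power of two.

### 7.1 Preprocessing and Portals

Scale the instance so that $1/2\le\sum_xr(x)\le1$. By Lemma 1, it suffices to achieve additive error $O(\varepsilon)$. Serve every customer with $r(x)<\varepsilon/n$ by its own route, at total cost at most $2\varepsilon$, and delete it.

Let $\Lambda$ be the least power of two with $\Lambda\ge\log_2(2n)/\varepsilon$, and put $\lambda=\log_2\Lambda$. Let $M$ be the least power of two with $M\ge\lambda/\sqrt\varepsilon$. Define
$$\rho=\Lambda^{-(d+3)},\qquad\zeta=\varepsilon\rho/M,\qquad T=\min\{p,1/\varepsilon\}.$$

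The algorithm tries every *shift* $\xi\in[0,1)$ that is a multiple of $\zeta$. With $\mathbf 1=(1,\dots,1)$, put
$$K=(\xi\bmod\rho)\mathbf 1+[-2\rho,2\rho]^d.$$
Customers in $K$ are *inner*, and the others are *outer*. An outer customer has $r(x)>\rho$, so there are at most $1/\rho$ of them.

As in [3], bisect the cube $\xi\mathbf 1+[-2,2)^d$ recursively, cycling through the axes, until the cells are cubes of side $\varepsilon\rho$. The resulting tree has depth $O(\lambda)$ and $\Lambda^{O(1)}$ nodes. We place four kinds of *portals*. Portals with different owners are regarded as distinct.

1. An internal node whose bisected side has length $\ell$ owns $O(\lambda M^{d-1})$ portals. For each power of two $R\in[\rho,1]$, every point of its splitting facet in $[-R,R]^d$ is within distance $\min\{\ell,R\}/M$ of one of them.
2. A leaf owns one portal, at its centre.
3. The cube $K$ owns $O(M^{d-1})$ portals on $\partial K$. Every point of $\partial K$ is within distance $\rho/M$ of one of them.
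4. There are $O(\varepsilon^{-d}\log(n/\varepsilon))$ *inner portals*, obtained by laying a grid over each dyadic shell around the depot. Each inner customer $x$ is assigned an inner portal $z(x)$ with $|x-z(x)|\le\varepsilon r(x)$. Unassigned inner portals are discarded.

An outer customer may use the portals of $K$, of its leaf, and of the ancestors of its leaf. An inner customer may use the portals of $K$ and all inner portals.

Fix an optimal solution. A *link* is a pair $(x,x')$ of consecutive customers on one of its routes, with *tail* $x$ and *head* $x'$.

**Lemma 9.** *For some shift, every link can be sent through a portal that both its ends may use, with total detour $O(\varepsilon)$. The norms of the chosen portals, summed over all links, total $O(1)$.*

*Proof.* Choose the shift uniformly at random. For a link $(x,x')$, let $R$ be the least power of two with $R\ge\max\{r(x),r(x')\}$. These values sum to at most 4 over all links.

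If both ends are inner, use $z(x)$. If both are outer and lie in one leaf, use its centre. In both cases the detour is $O(\varepsilon R)$.

If exactly one end is inner, use the portal of $K$ nearest to a point where the link meets $\partial K$. If both ends are outer and lie in different leaves, the link meets the splitting facet of their lowest common ancestor. Use that node's nearest portal. In every case the portal has norm $O(R)$, which proves the second claim.

It remains to bound the detours in the last two cases, where $R>\rho$. Fix a depth of the tree, with bisected side $\ell$ and axis $i$. Put $\delta=\min\{\ell,R\}/M$, so that $\delta\ge\zeta$. The splitting hyperplanes at this depth lie at multiples of $\zeta$, and any given multiple is used with probability at most $4\zeta/\ell$. For each integer $h\ge0$, at most two multiples of $\zeta$ between $x_i$ and $x'_i$ have distance in $[h\zeta,(h+1)\zeta)$ from $\{x_i,x'_i\}$. By Lemma 4, the expected detour due to this depth is at most
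$$\frac{8\zeta}{\ell}\Bigl(2\delta+\sum_{h=1}^{2/\zeta}\frac{\delta^2}{h\zeta}\Bigr)=O\Bigl(\frac{\lambda\delta^2}{\ell}\Bigr)=O\Bigl(\frac{\lambda R}{M^2}\Bigr).$$
The same calculation, with $\ell=\rho$, applies to each facet of $K$. Summing over the $O(\lambda)$ depths and the $2d$ facets gives $O(\lambda^2R/M^2)=O(\varepsilon R)$. Summing over the links completes the proof. ∎

### 7.2 Plans

A *junction* is a triple $j=(z_j,k,\tau)$ consisting of a portal, a load $k\in\{1,\dots,q-1\}$, and a window. A *plan* gives each customer $x$ an *entry* $(z,k,\tau)$ and an *exit* $(z',k',\tau')$ such that
$$k+\mu(x)\le k',\qquad\tau\le t(x)\le\tau'. \tag{7}$$
Each of the two is either the depot or a junction at a portal that $x$ may use. The depot counts as $(0,0,1)$ when it is an entry and as $(0,q,p)$ when it is an exit.

The *imbalance* $b_j$ is the number of customers with exit $j$ minus the number with entry $j$. The cost of a plan is
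$$\Phi=\sum_x\bigl(|z-x|+|x-z'|\bigr)+\sum_j|z_j|\,|b_j|, \tag{8}$$
where $z$ and $z'$ are the entry and exit points of $x$. We call the terms of the second sum *penalties*.

**Lemma 10.** *A plan can be turned in polynomial time into a solution of cost at most $\Phi$.*

*Proof.* At each junction $j$, pair as many customers with exit $j$ as possible with customers with entry $j$. Join each of the $|b_j|$ unpaired ends to the depot, at cost $|z_j|$. By (7), loads strictly increase along the resulting chains, so no cycles arise. Also by (7), each chain has non-decreasing windows and total demand at most $q$. Shortcutting the portals gives the routes. ∎

### 7.3 Reducing the Number of Windows

For an inner portal $z$, list the $n_z$ customers assigned to it in order of their windows, and put $g_z=\lfloor\varepsilon n_z\rfloor$. Let $\Theta_z$ consist of the windows at the positions divisible by $g_z+1$. Then $|\Theta_z|\le1/\varepsilon$.

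A plan is *restricted* if it satisfies two conditions.

- At an inner portal $z$, it uses only windows from $\Theta_z$.
- At any other portal $z$ and load $k$, it uses only windows from some set $\Theta_{z,k}$ of at most $T$ windows of outer customers.

The next proof adapts the linear grouping of bin packing [11] to the links through a portal.

**Lemma 11.** *For some shift, there is a restricted plan with $\Phi\le\mathrm{OPT}+O(\varepsilon)$.*

*Proof.* Take the shift and portals of Lemma 9. The *load* of a link is the demand served by its route up to and including its tail. *Label* a link with the window of an outer end if it has one, and with the window of its tail otherwise. The label lies between the windows of the tail and the head.

Consider the $s$ links with a given portal $z$ and load $k$. Sort them by their labels, $l_1\le\dots\le l_s$. We choose an integer $g$ and a set of windows that meets $[l_i,l_{i+g}]$ for every $i\le s-g$.

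- If $z$ is not an inner portal, put $g=\lfloor\varepsilon s\rfloor$. Let $\Theta_{z,k}$ consist of the labels at the positions divisible by $g+1$. It has at most $T$ distinct elements, all of them windows of outer customers.
- If $z$ is an inner portal, put $g=g_z$ and use $\Theta_z$. Any $g+1$ of the links have distinct tails in the list of $z$. The positions of these tails span a multiple of $g+1$, as required.

For each $i\le s-g$, pick $\tau\in[l_i,l_{i+g}]$ from the chosen set. Make $(z,k,\tau)$ the exit of the $i$-th tail and the entry of the $(i+g)$-th head. The remaining tails exit to the depot, and the remaining heads enter from it. There are at most $g$ of each, so this adds at most $2g|z|$ to the cost.

Do this for all $z$ and $k$, and keep the depot legs of the optimal solution. Conditions (7) hold, and all imbalances are zero. By Lemma 9, the cost added at portals that are not inner is $O(\varepsilon)$. At inner portals it is at most $2q\varepsilon\sum_zn_z|z|=O(\varepsilon)$. ∎

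## 8 Time Complexity Bounds

For each shift, we find a restricted plan whose cost is within $O(\varepsilon)$ of the minimum.

**Outer customers.** For a node $v$, call the portals of $K$ and of the proper ancestors of $v$ *external*. A state at $v$ specifies the sets $\Theta_{z,k}$ at the external portals. It also specifies, for each resulting junction, the imbalance contributed by the outer customers in the cell of $v$. For each state we store the least value of these customers' terms in (8) plus the penalties at the portals owned by $v$ and its descendants. No other customers may use those portals.

At a leaf, try all window sets for its own portal. Add its outer customers one at a time, keeping the cheapest choice for each imbalance vector. Then add the penalties at its portal. At an internal node, try all window sets for its portals and all pairs of compatible states of its children. Add their imbalance vectors and their values, and then add the penalties at the node's portals.

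Each step involves $O(\lambda^2M^{d-1}T)$ junctions. There are at most $1/\rho$ outer customers, so the window and the imbalance of a junction each have $O(1/\rho)=2^{O(\lambda)}$ possible values. The whole computation takes time
$$2^{O(\lambda^3M^{d-1}T)}n^{O(1)}=2^{O(W\lambda^{d+2})}n^{O(1)}. \tag{9}$$

**Inner customers.** Fix a state at the root. It determines the junctions of $K$ and the outer contribution to their imbalances. The inner customers may use
$$J=O\bigl(\varepsilon^{-d-1}\log(n/\varepsilon)+M^{d-1}T\bigr)=O(\Lambda^{d+2})$$
junctions, all at distance $O(\rho)$ from the depot.

Allow each inner customer a convex combination of its permitted entry–exit pairs, and minimize the remaining terms of (8). This is a linear program of size polynomial in $n$ and $\Lambda$. Fix the imbalances of an optimal solution, and take a basic optimal solution subject to them. There is one equation for each customer and one for each junction. So at most $J$ customers use more than one pair.

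Give each of these customers the depot as both entry and exit. For one customer, this changes its own term and the penalties by $O(\rho)$. The total increase is $O(J\rho)=O(\varepsilon)$.

We take the cheapest plan over all root states and shifts, and apply Lemma 10. By Lemma 11, the solution costs $\mathrm{OPT}+O(\varepsilon)$. It suffices to compute all distances with additive error $\varepsilon/n$.

**Theorem 3.** *For fixed $d\ge1$ and $q\ge1$, arbitrary $p$, and $\varepsilon\in(0,1)$, a $(1+\varepsilon)$-approximate solution of the CVRPTW with non-splittable demand in $\mathbb R^d$ can be found deterministically in time*
$$2^{O(W\log^{d+2}(2/\varepsilon))}\,n^{O(1)}.$$

*Proof.* After $\varepsilon$ is divided by a suitable constant, the accuracy follows from Lemma 1 and the discussion above. The total time, including the linear programs, is bounded by (9).

If $\log_2(2n)\le\varepsilon^{-(d+1)}$, then $\lambda=O(\log(2/\varepsilon))$, and (9) is the claimed bound. Otherwise $W\le\varepsilon^{-(d+1)/2}\le\sqrt{\log_2(2n)}$ and $\lambda=O(\log\log n)$, so (9) is polynomial. ∎

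Splittable demand reduces to unit demand by copying customers. So Theorem 3 also applies to the problem of [14], with the total demand in place of $n$. For fixed $p$ and $q$ in the plane, it replaces the doubly exponential dependence on $1/\varepsilon$ by $2^{O(\varepsilon^{-1/2}\log^4(2/\varepsilon))}$. The dependence on $n$ and on the total demand remains better in [14].

## 9 Conclusion

For fixed capacity, the Euclidean CVRPTW with non-splittable demand has an EPTAS in every fixed dimension, for any number of disjoint windows. Up to logarithmic factors, its exponent is $\min\{p,1/\varepsilon\}\,\varepsilon^{-(d-1)/2}$. For large constant capacities and $p$ above a constant, this exponent is unconditionally necessary for schemes based on boundary states. Under the Satisfiability Hypothesis, its power of $1/\varepsilon$ is necessary for all deterministic algorithms.

Two questions remain. Our lower bounds need $q=434$ on the line and $q=9506$ in the plane, and we do not know the least capacity for which they hold. Also, if $\sigma<1$, Corollary 1 and Theorem 3 leave a gap between the powers $\sigma\omega$ and $\omega$. By Theorem 1, an algorithm that narrows this gap cannot rely on enumerating boundary states as in (3).

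## References

1. Adamaszek, A., Czumaj, A., Lingas, A.: PTAS for $k$-tour cover problem on the plane for moderately large values of $k$. Int. J. Found. Comput. Sci. **21**(6), 893–904 (2010)
2. Alon, N., Chung, F.R.K., Graham, R.L.: Routing permutations on graphs via matchings. SIAM J. Discrete Math. **7**(3), 513–530 (1994)
3. Arora, S.: Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. J. ACM **45**(5), 753–782 (1998)
4. Asano, T., Katoh, N., Tamaki, H., Tokuyama, T.: Covering points in the plane by $k$-tours: towards a polynomial time approximation scheme for general $k$. In: STOC 1997, pp. 275–283 (1997)
5. Ben-Sasson, E., Sudan, M.: Short PCPs with polylog query complexity. SIAM J. Comput. **38**(2), 551–607 (2008)
6. Dantzig, G., Ramser, J.: The truck dispatching problem. Manag. Sci. **6**, 80–91 (1959)
7. Das, A., Mathieu, C.: A quasipolynomial time approximation scheme for Euclidean capacitated vehicle routing. Algorithmica **73**, 115–142 (2015)
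8. Dinur, I.: The PCP theorem by gap amplification. J. ACM **54**(3), Article 12 (2007)
9. Ebenlendr, T., Krčál, M., Sgall, J.: Graph balancing: a special case of scheduling unrelated parallel machines. Algorithmica **68**, 62–80 (2014)
10. Exact Euclidean $k$-means: faster in the plane, hard beyond it. Preprint, arXiv:2612.26377 (2026)
11. Fernandez de la Vega, W., Lueker, G.S.: Bin packing can be solved within $1+\varepsilon$ in linear time. Combinatorica **1**, 349–355 (1981)
12. Grandoni, F., Mathieu, C., Zhou, H.: Unsplittable Euclidean capacitated vehicle routing: a $(2+\epsilon)$-approximation algorithm. In: ITCS 2023. LIPIcs, vol. 251, Article 63 (2023)
13. Haimovich, M., Rinnooy Kan, A.H.G.: Bounds and heuristics for capacitated routing problems. Math. Oper. Res. **10**(4), 527–542 (1985)
14. Khachay, M., Ogorodnikov, Y.: Approximation scheme for the capacitated vehicle routing problem with time windows and non-uniform demand. In: Mathematical Optimization Theory and Operations Research (MOTOR 2019). Springer (2019)
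15. Kisfaludi-Bak, S., Nederlof, J., Węgrzycki, K.: A Gap-ETH-tight approximation scheme for Euclidean TSP. In: FOCS 2021. arXiv:2011.03778
16. Le, H., Solomon, S.: Truly optimal Euclidean spanners. In: FOCS 2019 (2019)
17. Marx, D.: On the optimality of planar and geometric approximation schemes. In: FOCS 2007, pp. 338–348 (2007)
18. Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. J. Comput. Syst. Sci. **43**(3), 425–440 (1991)
19. Sitters, R.: An $n^{O(\log\log n)}$ time approximation scheme for capacitated VRP in the Euclidean plane. Preprint, arXiv:2507.15549 (2025)
20. Song, L., Huang, H., Du, H.: Approximation schemes for Euclidean vehicle routing problems with time windows. J. Comb. Optim. **32**(4), 1217–1231 (2016)
21. Stearns, R.E., Hunt III, H.B.: Power indices and easier hard problems. Math. Syst. Theory **23**, 209–225 (1990)
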